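\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gap}{\mathcal{G}}
\newcommand{\lin}{\mathcal{L}}

\title{A short proof of the mixed rate for the PDHGM\\ on strongly convex subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Valkonen and Pock accelerated the primal-dual method of Chambolle and Pock on a
subspace of strong convexity, and obtained a mixed rate $O(1/N^2)+O(1/N)$.
We give a short, self-contained proof of their theorem, including the estimate
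on the ergodic duality gap. It rests on moving the saddle point to the origin and
on a closed form for the step length on the complementary subspace. The
conditions on the initial step lengths become weaker, and the constants slightly
smaller.
\end{abstract}

\section{Introduction}

Consider on real Hilbert spaces $X$ and $Y$ the saddle point problem
\begin{equation}
  \label{eq:P}\tag{P}
  \min_{x\in X}\max_{y\in Y}\ G(x)+\ip{Kx}{y}-F^*(y),
\end{equation}
where $G$ and $F^*$ are proper, convex and lower semicontinuous, and $K$ is
bounded and linear. For strongly convex $G$, the primal-dual method of Chambolle
and Pock \cite{CP}, or PDHGM, admits step lengths that give the rate $O(1/N^2)$.
In imaging problems, however, $G$ is often strongly convex only along the range
of a projection $P$. Valkonen and Pock \cite{VP} treat this case with separate
step lengths for $Px$ and $(I-P)x$. Their main convergence rate
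\cite[Theorem 4.1]{VP} bounds the squared error in $Px^N$, together with an
ergodic duality gap, by $O(1/N^2)+O(1/N)$. The initial iterate enters only the
first term.

Their proof passes through an abstract operator estimate, a gap estimate, a
specialisation to projections, and a study of a nonlinear step length recursion.
How much of this does the theorem need?

We show that its two laborious parts can be removed. The first is the gap
estimate. An accelerated method weights its primal and dual steps differently,
so the partial gaps do not line up when they are summed. In
\cite[Theorem 3.1]{VP} they are re-indexed, and the resulting boundary terms and
remainder are then controlled. We instead \emph{centre} the problem. This leaves
the iteration unchanged, makes $G$ and $F^*$ non-negative, and turns the gap into
$G(x)+F^*(y)$. Nothing is left to align, and the results with and without the gap
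become one statement. The second part is the recursion for the complementary step
length, whose nested square roots are estimated several times in
\cite[Section 4.3]{VP}. We solve the recursion. All that we need from it then
follows because $w\mapsto\sqrt{w^2+c^2}$ is increasing and $1$-Lipschitz for
$w>0$.

We know of no other proof of this particular theorem. The closest later work is
due to Valkonen, who simplified the abstract ``testing'' argument in \cite{Vtest},
and used it in \cite{Vblock} to obtain mixed rates for block-separable problems
with different step length rules. These works still realign the gap, as does the
textbook account of the fully accelerated method in \cite[Section 11.5]{CV}. The
shorter Bregman analysis of \cite{Vbreg} has a constant metric and does not cover
acceleration.

Several of our ingredients are borrowed. The weights and the quadratic Lyapunov
function are those of \cite{VP}, which builds on the proximal point formulation
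of He and Yuan \cite{HY}. Lemma \ref{lem:step} is a form of the classical
three-point identity used there. The splitting of the gap into two non-negative
functions is also known; see Malitsky and Pock \cite{MP}, who apply it to
accelerated methods, and Chambolle et al.\ \cite{CERS}. Finally, the relation that
we iterate to solve the recursion is the balancing equation from which \cite{VP}
derives it.

Our contribution is the closed form and the short route through these
ingredients. Section \ref{sec:general} recalls the method and proves two basic
inequalities. Section \ref{sec:rate} proves the mixed rate, Theorem
\ref{thm:main}, and a reader interested only in that result may stop there. In
Section \ref{sec:other} we apply the same argument to the dual-penalty method and
to the abstract operator method of \cite{VP}. No result from the cited works is
used in the proofs.

\section{A general descent estimate}
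\label{sec:general}

\subsection{Background}

We write $u=(x,y)$, and fix a solution $\hat u=(\hat x,\hat y)$ of \eqref{eq:P}
in the sense that
\begin{equation}
  \label{eq:OC}\tag{OC}
  -K^*\hat y\in\partial G(\hat x)
  \quad\text{and}\quad
  K\hat x\in\partial F^*(\hat y).
\end{equation}
Let $P$ be an orthogonal projection on $X$, and put $P^\perp:=I-P$. The convexity
assumptions of \cite[Theorem 4.1]{VP} involve constants
$\bar\gamma,\bar\gamma^\perp,\bar\rho>0$ and $C_\psi,C_\phi\ge0$. They ask that
\begin{equation}
  \label{eq:G}\tag{G}
  G(x')-G(x)\ge\ip{p}{x'-x}+\frac{\bar\gamma}{2}\norm{P(x'-x)}^2
  +\frac r2\bigl(\norm{P^\perp(x'-x)}^2-C_\psi\bigr)
\end{equation}
for all $x,x'\in X$, $p\in\partial G(x)$ and $0\le r\le\bar\gamma^\perp$, and that
\begin{equation}
  \label{eq:F}\tag{F}
  F^*(y')-F^*(y)\ge\ip{q}{y'-y}+\frac\rho2\bigl(\norm{y'-y}^2-C_\phi\bigr)
\end{equation}
for all $y,y'\in Y$, $q\in\partial F^*(y)$ and $0\le\rho\le\bar\rho$.

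\begin{example}
Let $G(x)=\frac12\norm{f-Px}^2$ subject to $\norm{P^\perp x}\le M$, and let $F^*$
be the indicator function of a closed convex set of diameter $D$. Discretised
total variation inpainting, with a bound on the missing pixels, has this form.
Then \eqref{eq:G} and \eqref{eq:F} hold with $\bar\gamma=1$, $C_\psi=4M^2$,
$C_\phi=D^2$, and any $\bar\gamma^\perp$ and $\bar\rho$.
\end{example}

Given $u^0$ and $\delta\in(0,1)$, the method \cite[Algorithm 3]{VP} iterates
\begin{equation}
  \label{eq:iter}
  \begin{aligned}
  x^{i+1}&:=(I+T_i\partial G)^{-1}(x^i-T_iK^*y^i),\\
  y^{i+1}&:=(I+\sigma_{i+1}\partial F^*)^{-1}
     \bigl(y^i+\sigma_{i+1}K[x^{i+1}+\omega_i(x^{i+1}-x^i)]\bigr),
  \end{aligned}
\end{equation}
where
\begin{equation}
  \label{eq:T}
  T_i:=\tau_iP+\tau_i^\perp P^\perp,
  \qquad
  \sigma_{i+1}:=\frac1{\omega_i\ell_i},
  \qquad
  \ell_i:=\frac{(\tau_i-\tau_i^\perp)_+\norm{KP}^2+\tau_i^\perp\norm{K}^2}{1-\delta}.
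\end{equation}
Here $t_+:=\max\{t,0\}$, and $K\ne0$ so that $\sigma_{i+1}$ is defined. Starting
from $\tau_0,\tau_0^\perp>0$, and with parameters $\gamma,\zeta>0$, the step
lengths are updated by
\begin{equation}
  \label{eq:rules}
  \omega_i:=\frac1{\sqrt{1+2\gamma\tau_i}},
  \qquad
  \tau_{i+1}:=\omega_i\tau_i,
  \qquad
  \tau_{i+1}^\perp:=\frac{b_i+\sqrt{b_i^2+4/\zeta}}2,
\end{equation}
where $b_i:=\omega_i\bigl(\tau_i^\perp-1/(\zeta\tau_i^\perp)\bigr)$.

We use the increasing weights $w_i:=1/\tau_i$, which satisfy
$\omega_i=w_i/w_{i+1}$. Let $x_N$ be the average of $x^1,\dots,x^N$ with weights
$w_0,\dots,w_{N-1}$, and $y_N$ the average of $y^1,\dots,y^N$ with weights
$w_1,\dots,w_N$. The ergodic duality gap of \cite{VP} is
\[
  \gap^N:=\bigl(G(x_N)+\ip{Kx_N}{\hat y}-F^*(\hat y)\bigr)
         -\bigl(G(\hat x)+\ip{K\hat x}{y_N}-F^*(y_N)\bigr).
\]

\subsection{The idea of centring}

Replace $u^i$ by $u^i-\hat u$, and replace $G$ and $F^*$ by
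\[
  x\mapsto G(\hat x+x)-G(\hat x)+\ip{K^*\hat y}{x}
  \quad\text{and}\quad
  y\mapsto F^*(\hat y+y)-F^*(\hat y)-\ip{K\hat x}{y}.
\]
The subdifferentials move by $K^*\hat y$ and $-K\hat x$. This compensates exactly
for the shifts of $K^*y^i$ and $Kx^{i+1}$, so \eqref{eq:iter} still holds. The
conditions \eqref{eq:G} and \eqref{eq:F} are unaffected by translations and by
affine terms. The new functions are non-negative by \eqref{eq:OC}, and their
values at $x_N-\hat x$ and $y_N-\hat y$ add up to $\gap^N$. In the proofs we may
therefore assume that
\begin{equation}
  \label{eq:centred}
  \hat u=0,\qquad G\ge0=G(0),\qquad F^*\ge0=F^*(0),\qquad
  \gap^N=G(x_N)+F^*(y_N).
\end{equation}

\begin{lemma}
\label{lem:convex}
Assume \eqref{eq:G}, \eqref{eq:F} and \eqref{eq:centred}. Let
$\lambda\in[1/2,1]$, $\kappa:=2-2\lambda$, and $\gamma\le\lambda\bar\gamma$. Then
all $p\in\partial G(x)$ and $q\in\partial F^*(y)$ satisfy
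\begin{align*}
  2\gamma\norm{Px}^2+r\norm{P^\perp x}^2-2\ip px&\le rC_\psi-2\kappa G(x),
    &&(0\le r\le2\lambda\bar\gamma^\perp),\\
  \rho\norm y^2-2\ip qy&\le\rho C_\phi-2\kappa F^*(y),
    &&(0\le\rho\le2\lambda\bar\rho).
\end{align*}
\end{lemma}

\begin{proof}
Put $h:=\frac{\bar\gamma}2\norm{Px}^2+\frac r{4\lambda}(\norm{P^\perp x}^2-C_\psi)$.
As $0\in\partial G(0)$, we may use \eqref{eq:G} in both directions between $x$ and
$0$, with $r/(2\lambda)$ in place of $r$. This gives $\ip px\ge G(x)+h$ and
$G(x)\ge h$. Adding $2\lambda-1$ times the second inequality to the first, we get
$\ip px\ge\kappa G(x)+2\lambda h$, which implies the first claim. The second
follows from \eqref{eq:F} in the same way.
\end{proof}

\subsection{A single step}

For bounded linear operators $A$ on $X$, $B$ on $Y$, and $L:X\to Y$, we write
\[
  Q[A,B,L](x,y):=\ip{Ax}x+\ip{By}y-2\ip{Lx}y.
\]

\begin{lemma}
\label{lem:step}
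Let $A$ and $B$ be self-adjoint, let $L,L'\in\lin(X;Y)$, and suppose
$Q[A,B,L]\ge0$. Given $u=(x,y)$ and $u'=(x',y')$, put
\[
  \xi:=A(x-x')-L^*y
  \quad\text{and}\quad
  \eta:=B(y-y')+L'x'+L(x'-x).
\]
Then $Q[A,B,L'](u')+2\ip\xi{x'}+2\ip\eta{y'}\le Q[A,B,L](u)$.
\end{lemma}

\begin{proof}
The terms with $L'$ cancel, and the left-hand side equals
\[
  \ip{A(2x-x')}{x'}+\ip{B(2y-y')}{y'}-2\ip{Lx'}y+2\ip{L(x'-x)}{y'}.
\]
This is $Q[A,B,L](u)-Q[A,B,L](u'-u)$.
\end{proof}

\section{The mixed convergence rate}
\label{sec:rate}

\subsection{The step lengths in closed form}

We write $\Delta a_i:=a_{i+1}-a_i$ for any sequence $\{a_i\}$, and set
\[
  \mu:=\zeta^{1/2},
  \qquad
  \nu:=\frac{\zeta^{-1/2}\norm K^2}{1-\delta},
  \qquad
  \varepsilon:=\sqrt{1+2\gamma\tau_0}-1,
  \qquad
  C_\tau:=\frac1\gamma+\frac{\tau_0}2.
\]

\begin{lemma}
\label{lem:lengths}
Under \eqref{eq:rules} we have $1/C_\tau\le\Delta w_i\le\varepsilon w_i$, and
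there are $d_i\in[0,\Delta w_i]$ with
\begin{equation}
  \label{eq:incr}
  \Delta(w_i/\tau_i)=2\gamma w_i,
  \qquad
  \Delta(w_i/\tau_i^\perp)=\mu d_i,
  \qquad
  \Delta(w_i\ell_i)\le\nu d_i.
\end{equation}
\end{lemma}

\begin{proof}
The rule for $\tau_i$ reads $w_{i+1}^2=w_i^2+2\gamma w_i$, which is the first
identity. As $\tau_i\le\tau_0$, it also gives
$w_{i+1}/w_i\le1+\varepsilon\le1+\gamma\tau_0$. Thus
$\Delta w_i\le\varepsilon w_i$, and
$\Delta w_i=2\gamma/(1+w_{i+1}/w_i)\ge1/C_\tau$.

Next, $\tau_{i+1}^\perp$ is the positive solution $t$ of $t-1/(\zeta t)=b_i$. For
$s_i:=\mu\tau_i^\perp$ this says
$s_{i+1}-s_{i+1}^{-1}=\omega_i(s_i-s_i^{-1})$. Hence the positive numbers $w_is_i$
and $w_i/s_i$ have a difference $2c$ that does not depend on $i$. Their product
is $w_i^2$, so
\begin{equation}
  \label{eq:closed}
  w_is_i^{\pm1}=\sqrt{w_i^2+c^2}\pm c.
\end{equation}
Both sequences therefore have the same increment $d_i$, and
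$0\le d_i\le\Delta w_i$. It remains to note that $w_i/\tau_i^\perp=\mu w_i/s_i$,
and that
\[
  w_i\ell_i=\nu w_is_i+\frac{\norm{KP}^2}{1-\delta}\,(1-w_is_i/\mu)_+,
\]
where the last term is non-increasing in $i$.
\end{proof}

\subsection{Convergence with both penalties}

We measure the error with the forms $Q_i:=Q[w_iT_i^{-1},\,w_i\ell_iI,\,w_iK]$.

\begin{theorem}
\label{thm:main}
Assume \eqref{eq:OC}, \eqref{eq:G} and \eqref{eq:F}. Let $\lambda\in[1/2,1]$,
$\kappa:=2-2\lambda$, and $0<\gamma\le\lambda\bar\gamma$. Choose
$\delta\in(0,1)$ and $\tau_0,\tau_0^\perp,\zeta>0$ such that
\begin{equation}
  \label{eq:small}
  \mu\varepsilon\le2\lambda\bar\gamma^\perp
  \quad\text{and}\quad
  \nu\varepsilon\le2\lambda\bar\rho.
\end{equation}
Then, with $C_0:=\frac12Q_0(u^0-\hat u)$, the iterates of
\eqref{eq:iter}--\eqref{eq:rules} satisfy for all $N\ge1$ the estimate
\begin{equation}
  \label{eq:main}
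  \frac\delta2\norm{P(x^N-\hat x)}^2+\frac\kappa{\tau_0^{-1}+2\gamma}\gap^N
  \le\frac{C_0C_\tau^2}{N^2}
  +\frac{C_\tau}{2N}\left(\zeta^{1/2}C_\psi
     +\frac{\zeta^{-1/2}\norm K^2}{1-\delta}C_\phi\right).
\end{equation}
\end{theorem}

\begin{remark}
This contains \cite[Theorem 4.1]{VP}: the choice $\lambda=1/2$ gives its estimate
with the gap, and $\lambda=1$ its estimate without. The step length condition
there amounts to $\mu\sqrt{2\gamma\tau_0}\le\lambda\bar\gamma^\perp$ and
$\nu\sqrt{2\gamma\tau_0}\le\lambda\bar\rho$, which implies \eqref{eq:small}
because $\varepsilon\le\sqrt{2\gamma\tau_0}$. We do not need the further
assumption $\zeta\le(\tau_0^\perp)^{-2}$. The proof in \cite{VP} produces the same
$C_0$, and $\gamma^{-1}+\tau_0$ in place of our $C_\tau$. Its intermediate bound
in terms of a sum of penalties is \eqref{eq:sum} below.
\end{remark}

\begin{proof}
We assume \eqref{eq:centred}, and first bound $Q_i$ from below. For any $y$,
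\[
  \ip{T_iK^*y}{K^*y}
  =(\tau_i-\tau_i^\perp)\norm{PK^*y}^2+\tau_i^\perp\norm{K^*y}^2
  \le(1-\delta)\ell_i\norm y^2.
\]
Young's inequality thus gives
$2\ip{Kx}y\le(1-\delta)\ip{T_i^{-1}x}x+\ell_i\norm y^2$, and so
\begin{equation}
  \label{eq:pos}
  Q_i(x,y)\ge\delta(w_i/\tau_i)\norm{Px}^2\ge0.
\end{equation}

Now fix $i$, and write $(x,y):=u^{i+1}$. Since $w_{i+1}\omega_i=w_i$ and
$w_{i+1}/\sigma_{i+1}=w_i\ell_i$, the iteration \eqref{eq:iter} says that for some
$p\in\partial G(x)$ and $q\in\partial F^*(y)$,
\begin{align*}
  w_ip&=w_iT_i^{-1}(x^i-x)-w_iK^*y^i,\\
  w_{i+1}q&=w_i\ell_i(y^i-y)+w_{i+1}Kx+w_iK(x-x^i).
\end{align*}
These are the $\xi$ and $\eta$ of Lemma \ref{lem:step} for the form $Q_i$ and
$L'=w_{i+1}K$. The form on the left in that lemma differs from $Q_{i+1}$ only by
the three increments in \eqref{eq:incr}. Therefore
\begin{equation}
  \label{eq:descent}
  \begin{aligned}
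  Q_{i+1}(u^{i+1})-Q_i(u^i)
  &\le2\gamma w_i\norm{Px}^2+\mu d_i\norm{P^\perp x}^2-2w_i\ip px\\
  &\qquad+\nu d_i\norm y^2-2w_{i+1}\ip qy\\
  &\le\mu d_iC_\psi+\nu d_iC_\phi-2\kappa\bigl(w_iG(x)+w_{i+1}F^*(y)\bigr).
  \end{aligned}
\end{equation}
The last step is Lemma \ref{lem:convex} with $r=\mu d_i/w_i\le\mu\varepsilon$ and
$\rho=\nu d_i/w_{i+1}\le\nu\varepsilon$. These values are admissible by
\eqref{eq:small}.

Put $W_N:=\sum_{i=0}^{N-1}w_i$. The first identity in \eqref{eq:incr} gives
\begin{equation}
  \label{eq:W}
  w_N/\tau_N=w_0/\tau_0+2\gamma W_N\le(\tau_0^{-1}+2\gamma)W_N.
\end{equation}
We apply Jensen's inequality to $G$ and to $F^*$ separately. As $F^*\ge0$ and
$w_{i+1}\ge w_i$, this yields
\[
  \sum_{i=0}^{N-1}\bigl(w_iG(x^{i+1})+w_{i+1}F^*(y^{i+1})\bigr)\ge W_N\gap^N\ge0.
\]
We now sum \eqref{eq:descent} over $i=0,\dots,N-1$ and divide by $2w_N/\tau_N$.
With \eqref{eq:pos} and \eqref{eq:W} we obtain
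\begin{equation}
  \label{eq:sum}
  \frac\delta2\norm{Px^N}^2+\frac\kappa{\tau_0^{-1}+2\gamma}\gap^N
  \le\frac{\tau_N}{w_N}\left(C_0
     +\frac12\sum_{i=0}^{N-1}(\mu d_iC_\psi+\nu d_iC_\phi)\right).
\end{equation}
By Lemma \ref{lem:lengths}, $\sum_{i=0}^{N-1}d_i\le w_N$ and
$\tau_N=1/w_N\le C_\tau/N$. This proves \eqref{eq:main}.
\end{proof}

\section{Other step length rules}
\label{sec:other}

\subsection{Convergence with a dual penalty only}

The second method of \cite{VP} needs \eqref{eq:G} only for $r=0$. It keeps
\eqref{eq:iter} and \eqref{eq:T}, but separates the weights from $\tau_i$. For an
exponent $\alpha$, called $q$ in \cite{VP}, it replaces \eqref{eq:rules} by
\begin{equation}
  \label{eq:rules2}
  w_i:=\sqrt{1+i^\alpha},
  \qquad
  \omega_i:=\frac{w_i}{w_{i+1}},
  \qquad
  \tau_{i+1}:=\frac{\tau_i}{\omega_i(1+2\gamma\tau_i)},
  \qquad
  \tau_i^\perp:=\tau_0^\perp w_i.
\end{equation}
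We form $\gap^N$, $Q_i$ and $C_0$ with these weights.

\begin{theorem}
Assume \eqref{eq:OC}, \eqref{eq:F}, and \eqref{eq:G} for $r=0$. Take $\lambda$,
$\kappa$, $\gamma$ and $\delta$ as in Theorem \ref{thm:main}. Let
$0<\alpha\le2$, and choose $\tau_0,\tau_0^\perp>0$ with
$\ell_0\le\lambda\bar\rho$. Then, with $C_\alpha:=(1+\alpha/2)/(\sqrt2\gamma)$,
the iterates of \eqref{eq:iter}, \eqref{eq:T} and \eqref{eq:rules2} satisfy
\[
  \frac\delta2\norm{P(x^N-\hat x)}^2+\frac\kappa{\tau_0^{-1}+2\gamma}\gap^N
  \le\frac{C_\alpha C_0}{N^{1+\alpha/2}}
    +\frac{C_\alpha\ell_0C_\phi}{2N^{1-\alpha/2}},
  \qquad(N\ge1).
\]
\end{theorem}

\begin{remark}
These are the rates of \cite[Theorem 4.2]{VP}, but we do not claim that statement
verbatim: our constants and our condition on the initial step lengths differ.
Moreover, \eqref{eq:rules2} follows the derivation in \cite[Section 4.4]{VP},
where our $\omega_i$ is called $\tilde\omega_i$. The printed Algorithm 4 departs
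from that derivation by omitting a square root in $\tilde\omega_i$, and by using
$\tau_{i+1}/\tau_i$ in place of $\tilde\omega_i$ in the dual step length.
\end{remark}

\begin{proof}
The rules give $\Delta(w_i/\tau_i)=2\gamma w_i$ and $\Delta(w_i/\tau_i^\perp)=0$.
So $\tau_i/w_i$ decreases and $\tau_i^\perp/w_i$ is constant, whence $\ell_i/w_i$
is non-increasing. As $w_0=1$, it follows that
$\Delta(w_i\ell_i)\le\ell_0\Delta(w_i^2)$. Thus \eqref{eq:incr} holds with $0$ and
$\ell_0\Delta(w_i^2)$ in place of $\mu d_i$ and $\nu d_i$.

From $(i+1)^{\alpha/2}\le i^{\alpha/2}+1$ we get both $\Delta w_i\le1$ and
$w_i\ge(i+1)^{\alpha/2}/\sqrt2$. By the former,
$\rho=\ell_0\Delta(w_i^2)/w_{i+1}\le2\ell_0$ is admissible in Lemma
\ref{lem:convex}. The proof of \eqref{eq:sum} therefore applies, and gives the
right-hand side $(\tau_N/w_N)(C_0+\ell_0C_\phi N^\alpha/2)$. By the latter,
$w_N/\tau_N\ge2\gamma W_N\ge N^{1+\alpha/2}/C_\alpha$.
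\end{proof}

\subsection{Operator-valued weights}

For completeness, we also recover the abstract estimate \cite[Theorem 2.1]{VP}.
Take invertible $T_i,\tilde T_i\in\lin(X;X)$ and
$\Sigma_{i+1},\hat T_{i+1}\in\lin(Y;Y)$, and let the iterates satisfy
\begin{equation}
  \label{eq:iter3}
  \begin{aligned}
  x^{i+1}&\in(I+T_i\partial G)^{-1}(x^i-T_iK^*y^i),\\
  y^{i+1}&\in(I+\Sigma_{i+1}\partial F^*)^{-1}
    \bigl(y^i+\Sigma_{i+1}[Kx^{i+1}+\hat T_{i+1}K\tilde T_i^{-1}(x^{i+1}-x^i)]\bigr).
  \end{aligned}
\end{equation}
We now set
\[
  A_i:=(\tilde T_i^{-1})^*T_i^{-1},
  \quad
  B_i:=\hat T_{i+1}^{-1}\Sigma_{i+1}^{-1},
  \quad
  L_i:=K\tilde T_i^{-1},
  \quad
  L_i':=\hat T_{i+1}^{-1}K,
\]
and $Q_i:=Q[A_i,B_i,L_i]$.

\begin{theorem}
Assume \eqref{eq:OC}, and let $A_i$ and $B_i$ be self-adjoint. Suppose that there
are bounded linear operators $U_i,V_i$ and real functions $\psi_i,\phi_i$ such
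that, for all $x,v\in X$ and $y,z\in Y$ and all choices of subgradients,
\begin{align*}
  \ip{(\tilde T_i^{-1})^*[\partial G(x+v)-\partial G(x)]}v&\ge\ip{U_iv}v-\psi_i(v),\\
  \ip{\hat T_{i+1}^{-1}[\partial F^*(y+z)-\partial F^*(y)]}z&\ge\ip{V_iz}z-\phi_i(z).
\end{align*}
Suppose also that for some $\delta\in(0,1)$ and every $i$,
\begin{equation}
  \label{eq:C}
  Q[A_i+2U_i,B_i+2V_i,L_i']\ge Q_{i+1}
  \quad\text{and}\quad
  Q_i(x,y)\ge\delta\ip{A_ix}x\ge0.
\end{equation}
Then the iterates of \eqref{eq:iter3} satisfy for all $N\ge1$ the estimate
\[
  \frac\delta2\ip{A_N(x^N-\hat x)}{x^N-\hat x}
  \le\frac12Q_0(u^0-\hat u)
  +\sum_{i=0}^{N-1}\bigl(\psi_i(x^{i+1}-\hat x)+\phi_i(y^{i+1}-\hat y)\bigr).
\]
\end{theorem}

\begin{remark}
In the notation of \cite{VP}, $U_i=(\tilde T_i^{-1})^*\Gamma_i$ and
$V_i=\hat T_{i+1}^{-1}R_{i+1}$, while \eqref{eq:C} consists of the conditions (C1)
and (C2). Self-adjointness is implicit there, as the three-point identity
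requires it.
\end{remark}

\begin{proof}
Centring preserves \eqref{eq:iter3} and the hypotheses, so we assume $\hat u=0$,
$0\in\partial G(0)$ and $0\in\partial F^*(0)$. We apply Lemma \ref{lem:step} to
$u^i$ and $u^{i+1}$ with the operators $A_i,B_i,L_i,L_i'$. By \eqref{eq:iter3},
$\xi\in(\tilde T_i^{-1})^*\partial G(x^{i+1})$ and
$\eta\in\hat T_{i+1}^{-1}\partial F^*(y^{i+1})$. The monotonicity hypotheses and
the first part of \eqref{eq:C} then give
\[
  Q_{i+1}(u^{i+1})\le Q_i(u^i)+2\psi_i(x^{i+1})+2\phi_i(y^{i+1}).
\]
Summing over $i$ and using the second part of \eqref{eq:C} finishes the proof.
\end{proof}

\end{document}
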